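\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{setspace}
\usepackage{geometry}
\usepackage[english]{babel}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\eps{\varepsilon}

\begin{document}
\title{The nucleolus of enlarged majority games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\small Weight and power in a voting body can be brought into agreement by admitting new members. We ask how many it takes to make the nucleolus equal to the relative weights, when $n\ge 2$ incumbents keep their positive integer weights of at most $W$ and the relative quota is fixed in $(0,1)$. For large $W$ and $L=\log_2 W$, the worst-case number has the exact order $L/\log L+\sqrt{L\min\{n,L\}}$, whereas replicating the body can require $(W-1)n$ new members. If $n=o(L/\log^2 L)$, then every weight vector with maximum $W$ and greatest common divisor $1$ needs $(2+o(1))L/\log_2 L$ new members.
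\end{abstract}

\maketitle

\setstretch{1.2}

\section{Introduction}
\label{sec:intro}

\noindent Schmeidler's \emph{nucleolus} \cite{Schmeidler} divides the surplus of a cooperative game so as to minimize the strongest complaint of any coalition, then the second strongest, and so on. In a \emph{weighted majority game (WMG)} it serves as a measure of voting power, with foundations in non-cooperative bargaining \cite{Montero06}. It often departs from the voting weights. Three shareholders who own 3, 2 and 2 shares are equally powerful under simple majority rule. We call a weight vector \emph{transparent} if there is no such departure, that is, if the nucleolus equals the relative weights.

Several sufficient conditions for transparency are known. Peleg \cite{Peleg} proved it for homogeneous representations of constant-sum games, and Peleg and Rosenm\"uller \cite{PR} treated homogeneous games with many small players. Kurz, Napel and Nohn \cite{KNN} dispensed with homogeneity. Let $q\in(0,1)$ be the relative quota and $\theta=\min\{q,1-q\}$. They showed that integer weights with maximum $W$ and $t$ distinct values are transparent if each value occurs more than $2tW^2/\theta$ times. For arbitrary weights, they bounded the $\Vert\cdot\Vert_1$-distance between nucleolus and relative weights by $2\Delta/\theta$, where $\Delta$ is the largest relative weight.\footnote{See \cite{Kurz} for refinements of this bound. In legislative bargaining, proportionality of payoffs and weights is obtained for large replicas in \cite{STA} and characterized in \cite{Montero17}.}

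Kurz, Napel and Nohn concluded that every body becomes transparent if it is replicated often enough. So a mismatch between weight and power can be cured by admitting new voters, without changing the relative quota or anybody's weight. Replication is only one way of choosing these voters, however, and it can multiply the size of the body by $W$. \emph{What is the smallest number of new voters that makes a given body transparent?} This question does not seem to have been asked. The conditions above do not settle it, because they say nothing about inhomogeneous games in which some weight occurs only once.

We determine the worst-case order of this number for every fixed quota, all $n\ge2$ and all large $W$. Write $L=\log_2W$. A single list of $O(L/\theta)$ newcomers makes all bodies with positive integer weights up to $W$ transparent, however many members they have (Prop.~\ref{prop:universal}). This is the right order if there are $n\ge L$ incumbents. For smaller bodies it pays to tailor the newcomers to the incumbents, and the order falls first to $\sqrt{nL}$ and then to $L/\log L$ (Prop.~\ref{prop:order}). For $n=o(L/\log^2L)$ we find the asymptotic answer for each individual body. Once common factors have been cancelled from the weights and $W$ is their maximum, it is $(2+o(1))L/\log_2L$, whatever the fixed quota and the other weights may be (Prop.~\ref{prop:sharp}). In all cases the newcomers together hold weight at most $23W/\theta$, while $W-1$ can be necessary.

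Some of our tools have a history. Improving on a payoff vector through weight-preserving exchanges of voters is the method of \cite{KNN}. H\aa stad \cite{Hastad} and Alon and V\~u \cite{AV} used Hadamard matrices to force weights of size $m^{(1/2-o(1))m}$ with $m$ variables. Closest to our use of these matrices is \cite[Lemma~6.8]{Hankel}, where Hadamard blocks yield a zero-one linear system whose solution has one prescribed coordinate. Sharing one table of powers among many target numbers is familiar from addition chains \cite{Pippenger}. These constructions do not determine a nucleolus, which depends on how the cheapest winning coalitions at the given quota balance each other. Our main step is to pass from linear relations among the weights to the nucleolus at an arbitrary real quota, at a negligible cost in additional voters.

\section{Nucleolus}
\label{sec:nucleolus}

\noindent Fix a relative quota $0<q<1$ and put
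\[
\theta=\min\{q,1-q\},\qquad r=\lceil 10/\theta\rceil\ge 20 .
\]
For a vector $x$ indexed by a finite set $N$ of voters we write $x(S)=\sum_{i\in S}x_i$. Positive weights $u$ with normalization $\bar u=u/u(N)$ define the WMG $[q;\bar u]$. A coalition $S$ is \emph{winning}, with $v(S)=1$, if $\bar u(S)\ge q$. Otherwise $v(S)=0$. The \emph{imputations} are the vectors $x$ with $x(N)=1$ and $x_i\ge v(\{i\})$ for all $i$. List the \emph{excesses} $v(S)-x(S)$ of all coalitions in weakly decreasing order. If imputations exist, then exactly one of them makes this list lexicographically smallest \cite{Schmeidler}. It is the \emph{nucleolus} $x^*$. By uniqueness, voters of equal weight receive equal payoffs. The vector $u$ is \emph{transparent} if $x^*$ exists and $x^*=\bar u$.

Now let $n\ge2$ \emph{incumbents} have positive integer weights $w=(w_1,\dots,w_n)$. An \emph{enlargement} of $w$ by $k\ge0$ \emph{newcomers} is a vector $u=(w_1,\dots,w_n,u_{n+1},\dots,u_{n+k})$ of positive reals. Define
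\[
\kappa_q(w)=\min\{k : w\text{ has a transparent enlargement by $k$ newcomers}\},
\]
and let $\kappa_q(n,W)$ be the maximum of $\kappa_q(w)$ over $w\in\{1,\dots,W\}^n$. Our lower bounds thus allow newcomers of arbitrary real weight. Our constructions are \emph{light}: each newcomer has an integer weight of at most $W$, and their total weight is at most $23W/\theta$.

For instance, take $w=(3,2,2)$ and $q=0.55$. The winning coalitions are those with at least two members, so $x^*=(1/3,1/3,1/3)$. Two newcomers of weight 1 produce a constant-sum game whose minimal winning coalitions all have weight 5. By \cite{Peleg} its nucleolus is $(3,2,2,1,1)/9$, so $\kappa_q(w)\le2$.

Throughout, logarithms have base 2 and $L=\log W$. Constants in $O_q(\cdot)$ depend only on $q$, and ``large $W$'' means that $W$ exceeds a bound which depends only on $q$.

\section{Results}
\label{sec:results}

\noindent A \emph{tie} of $u$ is a vector $a\in\{-1,0,1\}^N$ with $a\cdot u=0$. It records two disjoint coalitions of equal weight. A standard perturbation argument, as in \cite{Kohlberg}, shows that transparency requires many ties.\footnote{The proofs are collected in the Mathematical Appendix.}

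\begin{lemma}\label{lem:ties}
If $|N|\ge2$ and $u$ is transparent, then the ties of $u$ span the hyperplane $u^\perp$.
\end{lemma}

Suppose that some voters have weight $W\ge2$ and that the others together have positive weight less than $W$. Then the entries of any tie sum to zero over the first group, so the ties cannot span $u^\perp$. This has two consequences for $w=(W,\dots,W,1)$. The newcomers in any transparent enlargement weigh at least $W-1$ in total. And a transparent replica must contain at least $W$ copies of $w$, which means $(W-1)n$ newcomers.

Our upper bounds rest on the next lemma. It shows that a stock of binary denominations forces the nucleolus to respect congruences among the other weights, up to an error that is carried by a single voter.

\begin{lemma}\label{lem:key}
Let $1\le g\le G$ be powers of two and $C=\{g,2g,4g,\dots,G\}$. Let $u$ be a vector of positive integers and $Q=\lceil q\,u(N)\rceil$. Suppose that $N$ is partitioned into
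\begin{itemize}
\item a \emph{purse}, which consists of $r$ voters of each weight $c\in C$;
\item one or more \emph{bundles}, each of total weight at most $2G$ and divisible by $g$;
\item one \emph{spare voter} $o$ with $u_o\le 2G$ and $u_o\equiv Q \pmod g$.
\end{itemize}
Then the nucleolus $x^*$ of $[q;\bar u]$ exists. Put $f=x^*-\alpha u$, with $\alpha$ chosen so that $f$ vanishes at the voters of weight $G$, and let $f[c]$ be the value of $f$ at the voters of weight $c$. For every subset $T$ of a bundle such that $g$ divides $u(T)$,
\begin{equation}\label{eq:key}
\sum_{c\in C}\bigl|f[c]\bigr|+\frac{\theta}{2}\,|f(T)|\le |f_o| .
\end{equation}
If $g=1$, the spare voter may be absent, and then \eqref{eq:key} holds with right-hand side $0$.
\end{lemma}

The case $g=1$ already gives an enlargement that uses no information about the incumbents other than a bound on their weights.

\begin{proposition}\label{prop:universal}
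Let $w\in\{1,\dots,W\}^n$. Adding $r$ newcomers of each of the weights $1,2,4,\dots,2^{\lfloor L\rfloor}$ gives a light transparent enlargement of $w$. In particular,
\[
\kappa_q(n,W)\le\lceil 10/\theta\rceil\,(\lfloor L\rfloor+1).
\]
\end{proposition}

If $q=1/2$ and nobody owns more than a million shares, then the same 400 newcomers work for every shareholder meeting. Moreover, with $W=\max_i w_i$, a light enlargement raises the total weight by a fraction of at most $23\Delta/\theta$, where $\Delta$ is the largest relative weight in the original body. Up to a constant factor this is the error bound of \cite{KNN}. A dilution of that size therefore buys exact proportionality for all incumbents, including those who were null players before.

The newcomers in Prop.~\ref{prop:universal} can make change for any amount up to $W$, and this takes at least $L$ voters. But transparency does not require it. One can keep only the largest denominations and fix the payoffs of all other voters through congruences modulo the smallest denomination that is kept.

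\begin{lemma}\label{lem:construction}
Let $W$ be large, $n\le L$, and let $b$ be a positive integer with $2^b\le L/\log^3L$. Then every $w\in\{1,\dots,W\}^n$ has a light transparent enlargement by at most
\begin{equation}\label{eq:count}
\frac{2L}{b}\bigl(1+2^{-b}\bigr)+3bn+O_q\Bigl(\frac{L}{\log^2L}\Bigr)
\end{equation}
newcomers.
\end{lemma}

The first term in \eqref{eq:count} pays for a table of the powers of $2^b$, and the second for linking each incumbent to the table. The quota affects only the third. Choosing the best $b$, or using Prop.~\ref{prop:universal} if $n>L$, is optimal up to a constant factor.

\begin{proposition}\label{prop:order}
For each $0<q<1$ there is a constant $C_q$ such that, for all large $W$ and all $n\ge2$,
\begin{equation}\label{eq:order}
\frac{\Lambda}{24}\le\kappa_q(n,W)\le C_q\Lambda,
\qquad\text{where}\quad
\Lambda=\frac{L}{\log L}+\sqrt{L\min\{n,L\}} .
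\end{equation}
The upper bound is achieved by light enlargements.
\end{proposition}

There are thus three regimes. For fixed $q$, the order of $\kappa_q(n,W)$ is
\[
\begin{cases}
L/\log L & \text{if } 2\le n\le L/\log^2L,\\
\sqrt{nL} & \text{if } L/\log^2L\le n\le L,\\
L & \text{if } n\ge L.
\end{cases}
\]
For $n=o(L/\log^2L)$ we obtain the leading constant, and it applies to every body rather than just the worst one. Since $\kappa_q(w)$ does not change when $w$ is rescaled, common factors have to be cancelled first.

\begin{proposition}\label{prop:sharp}
Let $w_1,\dots,w_n$ be positive integers with greatest common divisor $1$ and large maximum $W$. Then
\begin{equation}\label{eq:sharp}
\frac{2L}{\log L}-n\le\kappa_q(w)\le\frac{2L}{\log L}+3n\log L+O_q\Bigl(\frac{L\log\log L}{\log^2L}\Bigr),
\end{equation}
and the upper bound is achieved by a light enlargement. In particular, if $q$ is fixed, $W\to\infty$ and $n=o(L/\log^2L)$, then
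\[
\kappa_q(w)=(2+o(1))\,\frac{\log W}{\log\log W}.
\]
\end{proposition}

In this last situation the enlarged body has only $W^{o(1)}$ coalitions. Almost no integer between $0$ and its total weight is the weight of a coalition, and yet the nucleolus reproduces every weight exactly.

Props.~\ref{prop:order} and~\ref{prop:sharp} are asymptotic statements, and for weights of everyday size Prop.~\ref{prop:universal} is the bound to use. We have not determined the leading constant of $\kappa_q(n,W)$ outside the range $n=o(L/\log^2L)$.

\section*{Mathematical Appendix}

\noindent
\textbf{Proof of Lemma~\ref{lem:ties}.}
The imputation $\bar u$ has all its entries in $(0,1)$, so no single voter is winning. Suppose that the ties span a space of dimension at most $|N|-2$. Then some vector $d\neq0$ with $d(N)=0$ is orthogonal to all ties, and $\bar u+\eps d$ is an imputation whenever $|\eps|$ is small.

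Let $S$ and $T$ have the same excess at $\bar u$. If $v(S)=v(T)$, then the difference of their indicator vectors is a tie, so $d(S)=d(T)$. If $v(S)=1$ and $v(T)=0$, then $1-\bar u(S)=-\bar u(T)$ forces $S=N$ and $T=\varnothing$, and again $d(S)=d(T)$. Hence an ordering of the coalitions by weakly decreasing excess at $\bar u$ remains such an ordering at $\bar u+\eps d$ for small $|\eps|$. Let $S$ be the first coalition in it with $d(S)\ne0$, and give $\eps$ the sign of $d(S)$. The excess of $S$ falls and all earlier excesses stay the same. This contradicts $x^*=\bar u$.
\hfill$\square$

\bigskip

\noindent
\textbf{Proof of Lemma~\ref{lem:key}.}
Every voter has weight at most $2G$, and $Q\ge\theta rG\ge10G$. So no single voter is winning, $\bar u$ is an imputation, and $x^*$ exists. Put $h=Q/u(N)$. From $u(N)\ge r$ we get $q\le h\le q+1/r$, and therefore
\begin{equation}\label{eq:h}
hr\ge10,\qquad (1-h)r\ge9,\qquad \min\{h,1-h\}\ge\theta/2 .
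\end{equation}
The maximum excess at $\bar u$ is at most $1-h$. Thus $x^*(S)\ge h$ for all winning $S$, which gives
\begin{equation}\label{eq:tight}
f(S)-hf(N)=x^*(S)-h\ge0\qquad\text{whenever } u(S)=Q .
\end{equation}
We assemble a coalition of weight $Q$ for which the left-hand side is small. Let $P$ be the purse and $B_1,\dots,B_s$ the bundles, with $T\subseteq B_1$. Write $\Phi=\sum_{c\in C}|f[c]|$.

\smallskip
\emph{The bundle that contains $T$.}
If $f(T)\le0$, then
\[
hf(B_1)+(1-h)f(T)=hf(B_1)-(1-h)|f(T)| .
\]
If $f(T)>0$, then
\[
hf(B_1\smallsetminus T)+(1-h)f(\varnothing)=hf(B_1)-h|f(T)| .
\]
The left-hand sides are averages. So one of the sets $B_1$, $T$, $B_1\smallsetminus T$, $\varnothing$, which we call $S_1$, satisfies
\begin{equation}\label{eq:S1}
f(S_1)\le hf(B_1)-\tfrac{\theta}{2}|f(T)| .
\end{equation}
Its weight is divisible by $g$ and differs from $hu(B_1)$ by at most $2G$.

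\smallskip
\emph{The other bundles.}
Let $B=B_2\cup\dots\cup B_s$. Minimize $\sum_{j\ge2}\lambda_jf(B_j)$ subject to $0\le\lambda_j\le1$ and $\sum_{j\ge2}\lambda_ju(B_j)=hu(B)$. The minimum is at most $hf(B)$, and it is attained at a vertex, where at most one $\lambda_j$ is fractional. Round that coordinate in a direction which does not increase the objective. This gives a possibly empty union $S_2\subseteq B$ of bundles with
\begin{equation}\label{eq:S2}
f(S_2)\le hf(B),\qquad |u(S_2)-hu(B)|\le2G .
\end{equation}

\smallskip
\emph{The purse.}
We include the spare voter in the coalition. If there is none, read $u_o=f_o=0$. The weight still missing is $Q'=Q-u(S_1)-u(S_2)-u_o$. It is divisible by $g$, and $|Q'-hu(P)|\le6G$. Let $\sigma=\sum_{c\in C}c<2G$ and $p=\lfloor hr\rfloor$. Since $u(P)=r\sigma$, the number $Q'-p\sigma$ is a multiple of $g$ in $[-6G,8G)$. Division by $G$ and binary expansion of the remainder yield integers $m_c$ with
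\[
\sum_{c\in C}m_c\,c=Q',\qquad m_c\in\{p,p+1\}\ \text{ for } c<G,\qquad p-6\le m_G\le p+7 .
\]
As $|m_c-hr|\le1$ for $c<G$ and $f[G]=0$, we have $\sum_c m_cf[c]\le hf(P)+\Phi$.

Now modify these numbers. For each $c<G$, either replace four voters of weight $c$ by two of weight $2c$ or do the reverse, whichever does not increase $\sum_c m_cf[c]$. The total weight is unchanged, and the sum falls by
\[
2\sum_{c<G}\bigl|2f[c]-f[2c]\bigr|\ge2(2\Phi-\Phi)=2\Phi .
\]
Each $m_c$ with $c<G$ changes by at most 6, and $m_G$ by at most 2. So the new numbers lie in $[p-8,p+9]$, which is contained in $[0,r]$ by \eqref{eq:h}. They describe a set $S_3\subseteq P$ with
\begin{equation}\label{eq:S3}
u(S_3)=Q',\qquad f(S_3)\le hf(P)-\Phi .
\end{equation}

\smallskip
Let $S$ consist of $S_1$, $S_2$, $S_3$ and the spare voter. Then $u(S)=Q$, and \eqref{eq:tight}--\eqref{eq:S3} give
\[
0\le f(S)-hf(N)\le-\tfrac{\theta}{2}|f(T)|-\Phi+(1-h)f_o .
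\]
This implies \eqref{eq:key}.
\hfill$\square$

\bigskip

\noindent
\textbf{Proof of Proposition~\ref{prop:universal}.}
Apply Lemma~\ref{lem:key} with $g=1$, $G=2^{\lfloor L\rfloor}$ and no spare voter. The newcomers form the purse, and each incumbent is a bundle because $w_i\le W<2G$. Taking $T=\{i\}$ in \eqref{eq:key} for every incumbent $i$ shows that $f=0$. Hence $x^*=\alpha u$, and $x^*(N)=1$ gives $x^*=\bar u$. The newcomers weigh less than $2rW\le23W/\theta$ in total.
\hfill$\square$

\bigskip

\noindent
\textbf{Proof of Lemma~\ref{lem:construction}.}
Put $G=2^{\lfloor L\rfloor}$, $\mu=2^b$ and $d=4\mu-1$. Note that $b\le\log L$ and $bd\le4L/\log^2L$. Let $K$ be the largest integer with $\mu^{Kd}\le G/L^2$, which is positive for large $W$. Set $m=Kd$ and $g=\mu^m$. Then
\begin{equation}\label{eq:param}
m\le L/b,\qquad L^2g\le G,\qquad \log(G/g)<2\log L+bd .
\end{equation}
For an integer $a$, a \emph{voter of residue $a$} is a voter whose weight is the element of $\{1,\dots,g\}$ congruent to $a$ modulo $g$. Voters introduced at different places below are distinct, even if their weights agree.

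\smallskip
\emph{Step 1: Purse, partners and spare voter.}
Add a purse for $g$ and $G$. Give each incumbent $i$ a \emph{partner} of residue $-w_i$. The weight of this pair is the least multiple of $g$ above $w_i$. It is at most $2G$, so the pair is a bundle. There will be one more bundle $D$, of weight exactly $G$. The total weight $U$ of purse and bundles is therefore known before $D$ is specified.

The function $\psi(\omega)=\omega-\lceil q(U+\omega)\rceil$ grows by 0 or 1 when the integer $\omega$ grows by 1. Also,
\[
\psi(rg)-\psi(1)\ge(1-q)(rg-1)-1\ge10g-2\ge g .
\]
So $g$ divides $\psi(\omega)$ for some $\omega\in\{1,\dots,rg\}$. Add a spare voter $o$ of this weight $\omega$. Then $u_o\equiv Q\pmod g$, and $u_o\le rg\le G$ for large $W$.

\smallskip
\emph{Step 2: The bundle $D$.}
It has four parts.

(a) \emph{The table.} Number the nonzero vectors of $\mathbb F_2^{b+2}$ by $0,\dots,d-1$. Let $A_{ij}\in\{0,1\}$ be the scalar product over $\mathbb F_2$ of vectors $i$ and $j$, and regard $A$ as an integer matrix. It is symmetric, each row has $2\mu$ ones, and two different rows have $\mu$ ones in common. With $J$ the all-one matrix,
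\begin{equation}\label{eq:design}
A^2=\mu(I+J),\qquad JA=2\mu J,\qquad \bigl(A-\tfrac12J\bigr)A=\mu I .
\end{equation}
Add one voter of each weight $1,\mu,\dots,\mu^m$. Split the first $m$ of these weights into $K$ blocks of $d$ consecutive powers. For each block $p_0,\dots,p_{d-1}$ put
\[
y_j=-\sum_iA_{ji}\,p_i\quad(0\le j<d),\qquad z=\mu\sum_ip_i ,
\]
and add one voter of each residue $y_j$ and two voters of residue $z$. By \eqref{eq:design},
\begin{equation}\label{eq:table}
y_j+\sum_iA_{ji}\,p_i=0,\qquad 2z+\sum_jy_j=0,\qquad \mu p_i+z+\sum_jA_{ij}\,y_j=0 .
\end{equation}
The table has $2m+2K+1$ voters.

(b) \emph{The ladder.} Let $s=\lceil\log L\rceil+1$. Add $r$ voters of weight $\omega$ and, for each $j=1,\dots,s-1$, another $r$ voters of residue $(-r)^j\omega$.

(c) \emph{The links.} We treat each of the $n+1$ \emph{targets} $a=-w_1,\dots,-w_n,(-r)^s\omega$ as follows. Choose digits $\delta_{ij}\in\{0,1\}$ with
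\[
a\equiv-\sum_{j=0}^{b-1}(-2)^j\sum_{i=0}^{m-1}\delta_{ij}\,\mu^i\pmod g .
\]
This is possible because the coefficient of $\delta_{ij}$ is $\pm2^{bi+j}$. Two different choices of digits give different residues, as one sees from the least position $bi+j$ at which they differ, and there are $2^{bm}=g$ choices. Define $t_{b-1},\dots,t_0$ successively by
\begin{equation}\label{eq:link}
t_j+2t_{j+1}+\sum_{i=0}^{m-1}\delta_{ij}\,\mu^i=0 ,
\end{equation}
where the term $2t_{j+1}$ is omitted for $j=b-1$. Then $t_0\equiv a\pmod g$. Add two voters of each residue $t_0,\dots,t_{b-1}$.

(d) \emph{The filler.} Parts (a)--(c) contain $2m+2K+1+rs+2b(n+1)=O_q(L\log L)$ voters, each of weight at most $rg$. For large $W$ their total weight is less than $L^2g\le G$. One last voter brings the weight of $D$ up to $G$.

\smallskip
\emph{Step 3: Transparency.}
Lemma~\ref{lem:key} applies to the resulting enlargement $u$. Let $f$ be as in that lemma, and let $\eta$ be the maximum of $|f(T)|$ over all subsets $T$ of bundles such that $g$ divides $u(T)$. Then
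\begin{equation}\label{eq:eta}
\sum_{c\in C}|f[c]|+\frac{\theta}{2}\,\eta\le|f_o| .
\end{equation}
We will show that $|f_o|\le\frac{3}{10}\theta\eta$. Write $\varphi(a)$ for the common value of $f$ at the voters of residue $a$. Each relation in \eqref{eq:table} and \eqref{eq:link} describes a subset of $D$ whose weight is divisible by $g$, where the terms $2z$ and $2t_{j+1}$ stand for two voters each.

Consider a block of the table. The numbers
\begin{gather*}
\eps_j=\varphi(y_j)+\sum_iA_{ji}\varphi(p_i),\qquad
\eps'=2\varphi(z)+\sum_j\varphi(y_j),\\
\eps''_i=\varphi(\mu p_i)+\varphi(z)+\sum_jA_{ij}\varphi(y_j)
\end{gather*}
have absolute value at most $\eta$. The last identity in \eqref{eq:design} gives
\[
\varphi(\mu p_i)-\mu\varphi(p_i)=\eps''_i-\tfrac12\eps'-\sum_j\bigl(A_{ij}-\tfrac12\bigr)\eps_j ,
\]
and the right-hand side is at most $(3+d)\eta/2=(2\mu+1)\eta$ in absolute value. The table's voter of weight $\mu^m=g$ alone has weight divisible by $g$, so $|\varphi(\mu^m)|\le\eta$. Since $(5+2\mu+1)/\mu\le5$ for $\mu\ge2$, downward induction yields
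\begin{equation}\label{eq:powers}
|\varphi(\mu^i)|\le5\eta\qquad(0\le i\le m).
\end{equation}

Next, \eqref{eq:link} and \eqref{eq:powers} give $|\varphi(t_j)|\le2|\varphi(t_{j+1})|+(5m+1)\eta$, with the first term omitted for $j=b-1$. Hence, in every link,
\begin{equation}\label{eq:linkbound}
|\varphi(t_j)|\le(2^{b-j}-1)(5m+1)\eta\le6\mu m\,\eta\le6L^2\eta .
\end{equation}

Finally, put $\gamma_0=f_o$ and $\gamma_j=\varphi((-r)^j\omega)$ for $1\le j\le s$. The ladder's voters of weight $\omega$ have the same weight as $o$, so $f$ equals $\gamma_0$ at each of them. For $0\le j<s$, the $r$ voters on level $j$ of the ladder and one voter of residue $(-r)^{j+1}\omega$ together have weight divisible by $g$. For $j=s-1$ this last voter is supplied by the link for the target $(-r)^s\omega$. Therefore
\begin{equation}\label{eq:ladder}
|r\gamma_j+\gamma_{j+1}|\le\eta\qquad(0\le j<s).
\end{equation}
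As $r\ge16$, we have $r^{s-1}\ge L^4\ge6L^2$. So $|\gamma_s|\le r^{s-1}\eta$ by \eqref{eq:linkbound}, and iterating \eqref{eq:ladder} gives
\[
|f_o|\le\eta\sum_{j=1}^sr^{-j}+r^{-s}|\gamma_s|\le\frac{\eta}{r-1}+\frac{\eta}{r}\le\frac{3\eta}{r}\le\frac{3}{10}\,\theta\eta .
\]

Together with \eqref{eq:eta}, this shows that $\eta=0$ and that $f$ vanishes on the purse and at $o$. Then $f$ vanishes on the table by \eqref{eq:powers} and $\eps_j=\eps'=0$, on the links by \eqref{eq:linkbound}, and on the ladder by \eqref{eq:ladder}. It vanishes at the filler because $|f(D)|\le\eta$. The partner of incumbent $i$ has the same weight as the voters of residue $t_0$ in the link for $-w_i$, so $f$ vanishes there as well. As $f$ sums to zero over the bundle formed by $i$ and its partner, also $f_i=0$. Thus $f=0$, and $u$ is transparent.

\smallskip
\emph{Step 4: Counting.}
By \eqref{eq:param}, the purse has at most $r(2\log L+bd+1)=O_q(L/\log^2L)$ members. The number of other newcomers is
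\[
n+1+(2m+2K+1)+rs+2b(n+1)+1\le2m\Bigl(1+\frac1d\Bigr)+3bn+O_q(\log L).
\]
With $m\le L/b$ and $d\ge2^b$ this gives \eqref{eq:count}. Every newcomer has an integer weight of at most $G\le W$. The purse weighs less than $2rG$, the partners at most $ng\le G$, the bundle $D$ exactly $G$, and the spare voter at most $G$. The sum is at most $(2r+3)W\le23W/\theta$, so the enlargement is light.
\hfill$\square$

\bigskip

\noindent
\textbf{Proof of Proposition~\ref{prop:order}.}
For $n>L$ the upper bound follows from Prop.~\ref{prop:universal}. For $n\le L$ apply Lemma~\ref{lem:construction} with
\begin{equation}\label{eq:b0}
b=\min\bigl\{b_0,\lceil\sqrt{L/n}\,\rceil\bigr\},\qquad b_0=\lfloor\log L-3\log\log L\rfloor .
\end{equation}
Then $L/b\le L/b_0+\sqrt{nL}$ and $bn\le2\sqrt{nL}$, so \eqref{eq:count} is $O_q(\Lambda)$.

For the lower bound assume $L\ge16$ and write $\kappa=\kappa_q(n,W)$. Let $1\le s\le n-1$ and consider the vectors
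\[
w=(W,\dots,W,a_1,\dots,a_s),\qquad a\in\{1,\dots,W\}^s .
\]
Each has a transparent enlargement $u$ by some number $k\le\kappa$ of newcomers. Put $m=s+k$, and let $y\in\mathbb R^m$ consist of the last $m$ entries of $u/W$. The projection of $u^\perp$ to the last $m$ coordinates is surjective, because the first coordinate is not among them and $u_1\neq0$. By Lemma~\ref{lem:ties} there are $m$ ties with linearly independent projections. All omitted weights equal $W$, so these projections are the rows of a matrix $M$ with
\begin{equation}\label{eq:M}
M\in\{-1,0,1\}^{m\times m},\qquad My\in\mathbb Z^m,\qquad 1\le|\det M|\le m^{m/2} .
\end{equation}
The last bound is Hadamard's inequality.

First take $s=1$ and $a_1=1$. The vector $(\det M)\,y$ is integral and $y_1=1/W$, so $W\le m^{m/2}$. Now
\begin{equation}\label{eq:hadamard}
W\le m^{m/2}\quad\text{implies}\quad m\ge\frac{2L}{\log L}.
\end{equation}
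Indeed, the conclusion is immediate if $m>L$, and otherwise $2L\le m\log m\le m\log L$. Hence $\kappa\ge2L/\log L-1\ge L/\log L$.

Next take $s=\min\{n-1,\lfloor L/16\rfloor\}$. For a given $M$, the solutions $y$ of $My\in\mathbb Z^m$ fall into exactly $|\det M|$ classes modulo $\mathbb Z^m$. The class of $y$ determines $a$. With $m_0=s+\kappa$, counting the possibilities in \eqref{eq:M} gives
\[
2^{sL}=W^s\le\sum_{m=1}^{m_0}3^{m^2}m^{m/2}\le16^{m_0^2} .
\]
So $s+\kappa\ge\frac12\sqrt{sL}$. Since $s\le\frac14\sqrt{sL}$ and $s\ge\min\{n,L\}/32$, we obtain
\[
\kappa\ge\tfrac14\sqrt{sL}\ge\tfrac1{23}\sqrt{L\min\{n,L\}} .
\]
The two lower bounds combine to $\Lambda\le24\kappa$.
\hfill$\square$

\bigskip

\noindent
\textbf{Proof of Proposition~\ref{prop:sharp}.}
Let $u$ be a transparent enlargement of $w$ with $m=n+\kappa_q(w)$ voters. By Lemma~\ref{lem:ties}, $u$ spans the kernel of an $(m-1)\times m$ matrix with entries in $\{-1,0,1\}$. The signed maximal minors of this matrix form an integer vector $\lambda u$ with $\lambda\ne0$. Since $\lambda w$ is integral and the $w_i$ have greatest common divisor 1, the number $\lambda$ is an integer. Hadamard's inequality gives $W\le|\lambda|W\le m^{m/2}$, and \eqref{eq:hadamard} yields the lower bound in \eqref{eq:sharp}.

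For $n\le L$ apply Lemma~\ref{lem:construction} with $b=b_0$ from \eqref{eq:b0}. We have $3b_0n\le3n\log L$ and
\[
\frac{2L}{b_0}\bigl(1+2^{-b_0}\bigr)=\frac{2L}{\log L}+O\Bigl(\frac{L\log\log L}{\log^2L}\Bigr),
\]
which proves the upper bound. For $n>L$ it follows from Prop.~\ref{prop:universal}, because $r(L+1)\le3n\log L$ for large $W$. Finally, if $n=o(L/\log^2L)$, then both sides of \eqref{eq:sharp} are $(2+o(1))L/\log L$.
\hfill$\square$

\end{document}
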